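# Disturbance string stability without leader information for a delay-based spacing policy with preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besselink and Johansson proved disturbance string stability of platoons under the delay-based spacing policy when every vehicle receives data from the leader. This paper removes the need for these data. The vehicles may be nonlinear and heterogeneous. They are assumed to be uniformly feedback linearizable, to know the reference velocity profile, and to have exact measurements. Each follower runs a controller with three states, which uses only its own vehicle state and the time since its predecessor passed a point a short distance ahead. For small initial errors and disturbances, this gives an exponential stability estimate that is uniform in the platoon length and includes the timing error relative to the leader. In this estimate, disturbances on preceding vehicles are counted up to the previewed positions. Without preview, the same controller still keeps all errors uniformly bounded. The analysis rests on a necessary and sufficient test for strings of identical linear systems with scalar coupling, which covers the case of unit gain. Preview is shown to be necessary for uniformly Lipschitz predecessor-following controllers, and three states are shown to be necessary for identical linear controllers of the linearized error dynamics.

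## I. Introduction

Every vehicle in a platoon is exposed to wind, road slope and modeling errors. A controller is therefore scalable only if the joint effect of these disturbances remains bounded as vehicles are added. Besselink and Johansson [1] formalized this as *disturbance string stability*, an input-to-state stability estimate that is uniform in the platoon length and extends the notion in [2]. Their main platoon result [1, Theorem 5] establishes this property, locally, for a delay-based spacing policy. It requires every follower to receive the passage times and the state of the leader. When the weight on this information is set to zero, their simulations show velocity errors that grow along the platoon.

The difficulty is structural. A vehicle that observes only its predecessor must reproduce a constant shift in that predecessor's schedule. The gain between successive vehicles is thus at least one, whereas [1, Theorems 2 and 3] need a gain below one. Later small-gain theorems allow general networks and nonlinear gains [3], [4], but do not cover a chain of unit gains. The designs in [5], [6] obtain disturbance string stability by coupling the vehicles to a leader or a common reference trajectory.

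Less is known without such coupling. Relative measurements alone lead to the obstructions in [7], [8]. With a time headway, Farnam and Sarlette [9], [10] bound the headway error uniformly for square-integrable disturbances, using integral action in [10]. The case of persistent bounded disturbances is left open in [9]. Predecessor-following designs for delayed spacing policies are studied in [11]. Funnel controllers guarantee safety and a practical form of string stability without communication [12]. Their recent extension to input constraints [13] bounds velocities link by link, with an offset that adds up along the platoon. For lateral control, Kumar, Li and Darbha [14] show that errors accumulate at unit gain when the injected error does not vanish to sufficiently high order at zero frequency, and take this as support for the use of leader information.

The present paper makes three contributions.

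First, disturbance string stability is characterized exactly for strings of identical, stable linear systems with scalar coupling (Theorem 2). Unit gain is admissible precisely when the disturbance channel has a zero of sufficiently high order and each subsystem previews its predecessor by more than its own group delay.

Second, and this is the main result, the hypothesis of leader information is removed from [1, Theorem 5] (Theorem 4). No communication is used, the vehicles may differ, and convergence is exponential. As in [1], the result is local and assumes feedback linearizable vehicles, exact measurements and a known reference velocity. The preview distance can be arbitrarily short. It does enlarge the road interval over which disturbances enter the estimate, although only by positions that were passed earlier in time. With no preview, and with the disturbance interval of [1], all errors remain uniformly bounded, and the transients in spacing and velocity decay at least as the inverse square root of the distance traveled (Theorem 5).

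Third, both ingredients of the design are shown to be needed. Without preview, no uniformly Lipschitz predecessor-following controller is disturbance string stable (Proposition 6). For the linearized error dynamics, identical linear controllers with zero, one or two states have optimal worst-case errors of order $N$, $\sqrt N$ and $\log N$, where $N$ is the number of followers (Proposition 7).

Several tools are borrowed. The spatial formulation and the feedback linearization come from [1]. Comparing orders of vanishing at zero frequency is used for $\mathcal L_2$ norms in [9], [10], [14], and [14] also previews the predecessor's trail. The $\mathcal L_1$ estimates adapt the methods of Thomée and Hedstrom for difference schemes [15]–[17]. The role of preview is related to the distinction between convective and absolute instability in traffic flow [18].

Section II describes the spacing policy and the preview. Section III treats linear strings, and Section IV designs and analyzes the platoon controller. Examples follow in Section V and conclusions in Section VI. The longer proofs are collected in the Appendix.

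*Notation.* The Euclidean norm is $|\cdot|$, the $\mathcal L_p$ norm is $\|\cdot\|_p$, and $\|w\|_\infty^{J}$ is the essential supremum of $|w|$ on $J$. A prime denotes differentiation, $\jmath$ is the imaginary unit, and $z$ is the Laplace variable. The relation $A\lesssim B$ means $A\le cB$ for a constant $c$ that depends only on the fixed system and design data. If it holds in both directions, then $A\asymp B$.

## II. Spacing policy and preview

Consider vehicles $i=0,\dots,N$, and let $t_i(s)$ be the time at which vehicle $i$ passes the position $s\ge0$. The delay-based policy of [1] asks that $t_i(s)=t_{i-1}(s)+\Delta t$, with $\Delta t>0$, while all vehicles follow a velocity profile $v_{\rm ref}(s)$. The schedule errors and timing errors are

$$
\tau_i(s)=t_i(s)-i\Delta t-\int_0^s\frac{d\sigma}{v_{\rm ref}(\sigma)},\qquad \Delta_i=\tau_i-\tau_{i-1}, \tag{1}
$$

with $\tau_{-1}=0$. As in [1], the leader knows $\tau_0$. The controller of [1] regulates

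$$
\delta_{1,i}=(1-\kappa_0)\Delta_i+\kappa_0(\tau_i-\tau_0)+\kappa\tau_i', \tag{2}
$$

and its stability proof needs $\kappa_0>0$.

Here a follower knows neither its index nor the passage times of the leader, so $\tau_i-\tau_0$ is unavailable. However, when vehicle $i$ is at $s$, its predecessor has already covered a stretch of road beyond $s$. For a *preview distance* $\ell\ge0$, define

$$
\hat\Delta_i(s)=\tau_i(s)-\tau_{i-1}(s+\ell). \tag{3}
$$

For $i\ge1$ this equals

$$
\hat\Delta_i(s)=t_i(s)-t_{i-1}(s+\ell)-\Delta t+\int_s^{s+\ell}\frac{d\sigma}{v_{\rm ref}(\sigma)}. \tag{4}
$$

As long as the gap exceeds $\ell$, the follower can evaluate (4) from its own position, its own clock and its stored range measurements. Setting all $\hat\Delta_i$ to zero gives $\tau_i=0$ for all $i$, so the desired motion is the same as in [1].

## III. String stability analysis at unit gain

Consider a cascade with states $x_i$ and disturbances $w_i$, in which subsystem $i$ at position $s$ is driven by subsystem $i-1$ at position $s+\ell$. Write

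$$
X=\max_{0\le j\le N}|x_j(0)|,\qquad W_i(s)=\max_{0\le j\le i}\|w_j\|_\infty^{[0,\,s+(i-j)\ell]}.
$$

**Definition 1.** The cascade is *disturbance string stable with preview $\ell$* if there are $\bar\beta\in\mathcal{KL}$, $\bar\sigma\in\mathcal K_\infty$ and $\bar c,\bar c_w>0$, all independent of $N$, such that whenever $X<\bar c$ and $\max_j\|w_j\|_\infty<\bar c_w$, the solution exists on $[0,\infty)$ and

$$
|x_i(s)|\le\bar\beta(X,s)+\bar\sigma(W_i(s)),\qquad 0\le i\le N,\quad s\ge0. \tag{5}
$$

For $\ell=0$ this is [1, Definition 3]. For every $\ell$, it implies the usual estimate with $\max_j\|w_j\|_\infty$ in place of $W_i(s)$.

The rest of this section concerns the real linear string

$$
x_i'(s)=Fx_i(s)+By_{i-1}(s+\ell)+Ed_i(s),\qquad y_i=Cx_i\in\mathbb R, \tag{6}
$$

with $y_{-1}=0$, disturbances $d_i$ and a Hurwitz matrix $F$. Its transfer functions are

$$
T(z)=C(zI-F)^{-1}B,\qquad G(z)=C(zI-F)^{-1}E,
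$$

and it is assumed that $G\not\equiv0$. Let $\phi_k$ be the impulse response of $T^kG$.

Extend the disturbances by zero to $s<0$. Then (6) has the particular solution on $\mathbb R$ given by

$$
\begin{aligned}
y_i^{\rm p}(s)&=\sum_{k=0}^i\int_0^\infty\phi_k(\sigma)\,d_{i-k}(s+k\ell-\sigma)\,d\sigma,\\
x_i^{\rm p}(s)&=\int_{-\infty}^se^{F(s-\sigma)}\big(By^{\rm p}_{i-1}(\sigma+\ell)+Ed_i(\sigma)\big)\,d\sigma .
\end{aligned} \tag{7}
$$

If the disturbances vanish on $[0,N\ell]$, this is the solution with zero initial conditions. Each term of the sum involves a different disturbance, which can be aligned with the corresponding kernel. Hence the supremum of $\|y_N\|_\infty$ over such disturbances with $\max_j\|d_j\|_\infty\le1$ is

$$
\Gamma_N=\sum_{k=0}^N\|\phi_k\|_1. \tag{8}
$$

Since $\|\phi_k\|_1\ge|T(\jmath\omega)|^k|G(\jmath\omega)|$ and $G$ has finitely many zeros, $\Gamma_N$ grows exponentially if $|T(\jmath\omega)|>1$ for some $\omega$.

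Suppose therefore that $|T(\jmath\omega)|\le1$ for all $\omega$. As $T$ is rational and strictly proper, the set of critical frequencies

$$
\Omega=\{\omega\in\mathbb R:|T(\jmath\omega)|=1\}
$$

is finite. For $\omega\in\Omega$ and small real $\theta$, write

$$
T(\jmath(\omega+\theta))=T(\jmath\omega)\exp\big(-\jmath D_\omega\theta+\psi_\omega(\theta)\big),\qquad D_\omega=-\frac{T'(\jmath\omega)}{T(\jmath\omega)}, \tag{9}
$$

where $\psi_\omega$ is analytic and $\psi_\omega(0)=\psi_\omega'(0)=0$. The group delay $D_\omega$ is real because $|T|$ is maximal at $\omega$.

Let $a_\omega$ and $b_\omega$ be the orders of vanishing of $\operatorname{Re}\psi_\omega$ and $\psi_\omega$ at zero, so that $2\le b_\omega\le a_\omega<\infty$. Let $m_\omega\ge0$ be the smallest order of vanishing of an entry of $G$ at $\jmath\omega$, and put

$$
\alpha_\omega=\frac{2m_\omega+b_\omega-a_\omega}{2a_\omega}. \tag{10}
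$$

**Lemma 1.** *Let $T$ and $G\not\equiv0$ be stable, strictly proper and rational, with $|T(\jmath\omega)|\le1$ for all $\omega$. If $\Omega$ is empty, then $\|\phi_k\|_1$ decays geometrically. Otherwise $\|\phi_k\|_1\asymp k^{-\alpha}$ for $k\ge1$, where $\alpha=\min_{\omega\in\Omega}\alpha_\omega$.*

*Proof.* See Appendix A. ∎

The lemma decides whether disturbances accumulate. Definition 1 also asks for uniform decay of the initial errors, which leads to a separate condition.

**Theorem 2.** *Let $F$ be Hurwitz, $G\not\equiv0$ and $\ell\ge0$. The string (6) is disturbance string stable with preview $\ell$ if and only if*

1. *$|T(\jmath\omega)|\le1$ for all $\omega\in\mathbb R$;*
2. *$2m_\omega+b_\omega>3a_\omega$ for all $\omega\in\Omega$;*
3. *$D_\omega<\ell$ for all $\omega\in\Omega$.*

*In that case there is a $\lambda>0$ such that*

$$
F+\lambda I\ \text{is Hurwitz},\qquad \bar\gamma:=e^{-\lambda\ell}\sup_{\omega}|T(-\lambda+\jmath\omega)|<1. \tag{11}
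$$

*For every such $\lambda$ there is an $M_0$, independent of $N$, for which all solutions satisfy*

$$
|x_i(s)|\le M_0e^{-\lambda s}X+M_0\max_{j\le i}\|d_j\|_\infty^{[0,\,s+(i-j)\ell]}. \tag{12}
$$

*Proof.* See Appendix B. ∎

*Remark 1.* The small-gain condition of [1, Theorem 3] asks for an $\mathcal L_\infty$ gain below one, which forces $\Omega=\emptyset$. Under condition 1, the maximum principle gives $D_\omega\ge0$. Thus for $\ell=0$ the exact condition is $\sup_\omega|T(\jmath\omega)|<1$, and unit gain becomes admissible only with preview. In the common case $a_\omega=2$, condition 2 asks for a triple zero of $G$.

## IV. Platoon control without leader information

### A. Platoon modeling and objectives

The vehicle model is that of [1], except that it may depend on $i$:

$$
\dot s_i=\tilde h_i(\xi_i),\qquad \dot\xi_i=\tilde f_i(\xi_i)+\tilde g_i(\xi_i)u_i+\tilde p_i(\xi_i)w_i .
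$$

Here $\xi_i\in\mathbb R^{n-1}$ with $n\ge2$, the input $u_i$ is scalar, the disturbance $w_i$ is measurable and bounded, and all functions are smooth. At positive velocity $v_i=\tilde h_i(\xi_i)$, position can serve as the independent variable. This gives

$$
t_i'=h_i(\xi_i),\qquad \xi_i'=f_i(\xi_i)+g_i(\xi_i)u_i+p_i(\xi_i)w_i, \tag{13}
$$

where $(h_i,f_i,g_i,p_i)=(1,\tilde f_i,\tilde g_i,\tilde p_i)/\tilde h_i$. With $L$ denoting the Lie derivative, define

$$
\Phi_i=\big(L_{f_i}^kh_i\big)_{k=0}^{n-2},\qquad
\rho_i=\big(L_{p_i}L_{f_i}^kh_i\big)_{k=0}^{n-2},\qquad
\Phi_{\rm ref}=\big((1/v_{\rm ref})^{(k)}\big)_{k=0}^{n-2}.
$$

**Assumption 1.** The profile satisfies $0<v_{\min}\le v_{\rm ref}\le v_{\max}$, and its derivative of order $n-2$ exists and is locally Lipschitz.

**Assumption 2.** Each vehicle has an open set of states on which $\tilde h_i>0$, the output $t_i$ of (13) has relative degree $n$ with respect to $u_i$, and $\Phi_i$ is a diffeomorphism onto its image. There are $c_e,c_\rho>0$, independent of $i$, such that this image contains $\Phi_{\rm ref}(s)+e$ whenever $s\ge0$ and $|e|\le c_e$, and the norm of $\rho_i$ is at most $c_\rho$ at the corresponding states.

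Assumption 2 is the relative degree assumption of [1], with the uniformity along the road and across vehicles made explicit. The disturbances need not enter through the same channel as the input.

Following [1], set $e_i=\Phi_i(\xi_i)-\Phi_{\rm ref}(s)$, so that $e_{1,i}=1/v_i-1/v_{\rm ref}$, and apply

$$
u_i=\frac{-L_{f_i}^{n-1}h_i+(1/v_{\rm ref})^{(n-1)}+\bar u_i}{L_{g_i}L_{f_i}^{n-2}h_i}. \tag{14}
$$

With the convention $e_{n,i}=\bar u_i$, the error dynamics become

$$
\tau_i'=e_{1,i},\qquad e_{k,i}'=e_{k+1,i}+d_{k,i}\quad(1\le k\le n-1), \tag{15}
$$

where $d_i=\rho_i(\xi_i)w_i$. The objective is (5) for $x_i=(\tau_i,e_i,\eta_i)$, where $\eta_i$ is the controller state.

*Remark 2.* The coordinates in [1] are $(\Delta_i,\delta_i)$, where $\delta_i$ consists of (2) and fixed linear combinations of $e_i,e_{i-1},e_0$. They are bounded by a constant times $\max_j|(\tau_j,e_j)|$. Conversely, for $\kappa_0>0$, equation (2) expresses $\tau_i$ in terms of $\Delta_0,\Delta_i,\delta_{1,i},e_{1,i}$. Thus $\max_j|(\tau_j,e_j)|$ and $\max_j|(\Delta_j,\delta_j,e_j)|$ are equivalent uniformly in $N$. The errors $e_j$ have to be included in a statement that is uniform in $N$. Indeed, the values $\Delta_j=\varepsilon>0$ and $\delta_j=0$ for all $j$ force $e_{1,j}\to-\infty$, which no positive velocity produces.

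### B. Platoon controller design

Choose $\kappa>0$, put $\nu=n+3$, and write

$$
\chi(z)=(1+\kappa z)^\nu=\sum_{k=0}^\nu\chi_kz^k .
$$

Every vehicle uses the controller

$$
\begin{aligned}
\eta_{1,i}'&=\hat\Delta_i+\chi_1e_{1,i},\\
\eta_{2,i}'&=\eta_{1,i}+\chi_2e_{1,i},\\
\eta_{3,i}'&=\eta_{2,i}+\chi_3e_{1,i},\\
\chi_\nu\bar u_i&=-\eta_{3,i}-\sum_{k=1}^{n-1}\chi_{k+3}\,e_{k,i}.
\end{aligned} \tag{16}
$$

The first line integrates a previewed version of (2) with $\kappa_0=0$ and with $\nu\kappa$ in place of $\kappa$. The only signal that concerns another vehicle is $\hat\Delta_i$.

**Lemma 3.** *The closed loop (15)–(16) has the form (6) with $y_i=\tau_i$. Its transfer functions are*

$$
T(z)=\frac1{\chi(z)},\qquad G_j(z)=\frac{z^3}{\chi(z)}\sum_{k=j+1}^n\chi_{k+3}z^{k-1-j},\quad 1\le j\le n-1. \tag{17}
$$

*The realization $(F,B,C)$ is minimal and $\det(zI-F)=(z+1/\kappa)^\nu$. Moreover, $|T(\jmath\omega)|\le1$ and*

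$$
\Omega=\{0\},\qquad D_0=\nu\kappa,\qquad a_0=b_0=2,\qquad m_0=3. \tag{18}
$$

*Proof.* Drop the index $i$, regard $\tau^+=\tau_{i-1}(\cdot+\ell)$ as an input, and take Laplace transforms with zero initial conditions. Since $e_1=z\tau$, the first three lines of (16) give

$$
z^3\eta_3=(1+\chi_1z+\chi_2z^2+\chi_3z^3)\tau-\tau^+ .
$$

By (15), $e_k=z^k\tau-\sum_{j<k}z^{k-1-j}d_j$ for $1\le k\le n$. The last line of (16) reads $\eta_3+\sum_{k=1}^n\chi_{k+3}e_k=0$. Multiplying it by $z^3$ and substituting yields (17).

The degree of $T$ equals the state dimension $\nu$, which proves the claims about the realization. Finally, (18) follows from $|T(\jmath\omega)|=(1+\kappa^2\omega^2)^{-\nu/2}$, $T'(0)=-\nu\kappa$ and $\chi_{j+4}\ne0$. ∎

Lemma 1 now gives $\|\phi_k\|_1\asymp k^{-3/2}$. The influence of a disturbance acting $k$ vehicles ahead is therefore summable in $k$, even though $T(0)=1$.

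### C. Platoon stability analysis

The main result can now be stated.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $0<\ell<v_{\min}\Delta t$. The platoon (13) with the controller (14), (16) is disturbance string stable with preview $\ell$ if and only if*

$$
(n+3)\kappa<\ell. \tag{19}
$$

*Under (19), let $\lambda\in(0,1/\kappa)$ satisfy $e^{-\lambda\ell}<(1-\kappa\lambda)^{n+3}$, as all sufficiently small $\lambda>0$ do. Then there are $M,\bar c,\bar c_w>0$, independent of $N$, such that $X<\bar c$ and $\max_j\|w_j\|_\infty<\bar c_w$ imply*

$$
|x_i(s)|\le Me^{-\lambda s}X+MW_i(s),\qquad 0\le i\le N,\quad s\ge0. \tag{20}
$$

*Along these solutions all velocities are positive and*

$$
t_{i-1}(s+\ell)<t_i(s),\qquad 1\le i\le N,\quad s\ge0. \tag{21}
$$

*Proof.* See Appendix C. ∎

By (21), the gaps exceed $\ell$ and the controller is causal in time. Iterating (21) gives $t_j(s+(i-j)\ell)<t_i(s)$ for $j<i$. Hence $W_i(s)$ contains only disturbances that have acted by the time vehicle $i$ reaches $s$.

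Preview is needed only for the uniform decay of the schedule errors. To make this precise, introduce the local errors $\tilde x_i=(\Delta_i,e_i,\eta_i)$ and put $\tilde X=\max_j|\tilde x_j(0)|$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and apply (14), (16) with $\ell=0$ and any $\kappa>0$. There are $M,\bar c,\bar c_w>0$, independent of $N$, such that, if $\tilde X<\bar c$ and $\max_j\|w_j\|_\infty<\bar c_w$, the solution exists for all $s\ge0$, has positive velocities and gaps, and satisfies*

$$
\begin{aligned}
|x_i(s)|&\le MX+M\max_{j\le i}\|w_j\|_\infty^{[0,s]},\\
|\tilde x_i(s)|&\le M\min\Big\{\tilde X,\frac{X}{\sqrt{1+s}}\Big\}+M\max_{j\le i}\|w_j\|_\infty^{[0,s]}.
\end{aligned} \tag{22}
$$

*Proof.* See Appendix D. ∎

*Remark 3.* The rate $s^{-1/2}$ is familiar from undisturbed infinite chains [19]. The new part of (22) is the uniform disturbance bound. No controller can give a uniformly decaying bound on $\tilde x_i$ in terms of $\tilde X$ alone. If all $\Delta_i(0)=\varepsilon$, then halving these errors requires $\tau_N$ to change by at least $(N+1)\varepsilon/2$. With $e_{1,N}$ bounded, this takes a distance of at least order $N$.

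The next two results show that neither the preview nor the three controller states can be omitted. Write $x_*=(1,0,\dots,0)^{\mathrm T}$ for a pure schedule shift. The first proof uses the finite speed at which information travels along the string, an idea applied in [8].

**Proposition 6.** *Suppose that the undisturbed followers, with any finite-dimensional controllers of a common order, obey*

$$
x_i'(s)=\mathcal F_i\big(s,x_i(s),x_{i-1}(s)\big),\qquad \mathcal F_i(s,0,0)=0 .
$$

*Assume that $\mathcal F_i$ depends on $\tau_i,\tau_{i-1}$ only through $\Delta_i$. Assume also that it is Lipschitz in $(x_i,x_{i-1})$ on a ball about the origin, with radius and constant independent of $s,i,N$. Then the platoon is not disturbance string stable.*

*Proof.* Suppose that (5) holds. Take zero disturbances and $x_i(0)=rx_*$ for all $i$, with $r>0$ so small that (5) keeps the solution in the ball. By assumption, $\mathcal F_i(s,rx_*,rx_*)=0$. With $\Lambda$ the Lipschitz constant, the functions $\mu_i=|x_i-rx_*|$ therefore satisfy

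$$
\mu_i(s)\le\Lambda\int_0^s(\mu_i+\mu_{i-1})\,d\sigma,\qquad i\ge1 .
$$

On $[0,S]$, Gronwall's inequality gives $\mu_i(s)\le\Lambda e^{\Lambda S}\int_0^s\mu_{i-1}\,d\sigma$. By induction,

$$
\mu_N(S)\le\big(r+\bar\beta(r,0)\big)\frac{(\Lambda Se^{\Lambda S})^N}{N!}.
$$

Letting $N\to\infty$ yields $\bar\beta(r,S)\ge r$ for every $S$, which contradicts $\bar\beta\in\mathcal{KL}$. ∎

**Proposition 7.** *Consider (15) with the $d_i$ as free inputs, and let $\ell\ge0$. Let all vehicles use the same linear controller with constant coefficients, inputs $(\hat\Delta_i,e_i)$ and $q$ states, such that $F$ is Hurwitz. Then the worst-case schedule error (8) satisfies*

$$
\Gamma_N\gtrsim N\quad(q=0),\qquad \Gamma_N\gtrsim\sqrt N\quad(q=1),\qquad \Gamma_N\gtrsim\log N\quad(q=2).
$$

*Each of these orders is attained by some such controller.*

*Proof.* The schedule errors enter only through (3), so $Fx_*+B=0$ and $T(0)=Cx_*=1$. Let $P$ be the characteristic polynomial of the controller, which has degree $q$. If $d_{n-1}$ is the only input, then $z^n\tau=\bar u+d_{n-1}$ and $\bar u=(Q/P)\tau$ for a polynomial $Q$ of degree less than $n+q$. Thus $G_{n-1}=P/(z^nP-Q)$, which vanishes at zero to order at most $q$.

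If $|T(\jmath\omega)|>1$ somewhere, $\Gamma_N$ grows exponentially. Otherwise $0\in\Omega$ and $\alpha_0\le m_0/a_0\le q/2$, and Lemma 1 gives the lower bounds.

For attainment, take $\nu=n+q$ in the definition of $\chi$, put $\eta_0=\hat\Delta$, and use

$$
\eta_k'=\eta_{k-1}+\chi_ke_1\quad(1\le k\le q),\qquad \chi_\nu\bar u=-\eta_q-\sum_{k=1}^{n-1}\chi_{k+q}e_k .
$$

The calculation in Lemma 3 gives $T=1/\chi$ and $m_0=q$. Hence $\|\phi_k\|_1\asymp k^{-q/2}$. ∎

## V. Evaluation

The results are evaluated analytically on the example of [1], here with individual actuator lags $\varsigma_i>0$:

$$
\dot s_i=v_i,\qquad \dot v_i=a_i+w_i,\qquad \varsigma_i\dot a_i=-a_i+u_i .
$$

In this case $n=3$, and

$$
\Phi_i=\Big(\frac1{v_i},-\frac{a_i}{v_i^3}\Big),\qquad \rho_i=\Big(-\frac1{v_i^3},\frac{3a_i}{v_i^5}\Big).
$$

Assumption 2 holds with any $c_e<1/v_{\max}$ if $v_{\rm ref}'$ is bounded. The data in [1] are $\Delta t=1$ s, $v_{\min}=16$ m/s and $\kappa=2$ m, so Theorem 4 applies for $12\text{ m}<\ell<16\text{ m}$. For $\ell=15$ m one may take $\lambda=0.15\text{ m}^{-1}$, because $e^{-2.25}<0.7^6$.

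The disturbance gain can also be made explicit. By (17),

$$
G_1(z/\kappa)=\kappa^2\Big(\frac{5z^3}{(1+z)^6}+\frac{z^3}{(1+z)^5}\Big),\qquad G_2(z/\kappa)=\frac{\kappa^3z^3}{(1+z)^6}.
$$

Let $A_r$ be the $\mathcal L_\infty$ gain of $z/(1+z)^r$. It equals twice the maximum of $s^{r-1}e^{-s}/(r-1)!$. Thus $A_1=2$ and $A_2=2/e$, and Stirling's inequality gives $A_r\le\sqrt{2/(\pi(r-1))}$ for $r\ge2$. It follows that

$$
\sum_{k\ge1}A_{2k}^3<0.86,\qquad \sum_{k\ge1}A_{2k}^2A_{2k-1}<1.56 .
$$

These sums bound the summed gains of $z^3/(1+z)^{6k}$ and $z^3/(1+z)^{6k-1}$, respectively. Since $5\cdot0.86+1.56<6$, formula (7) and the decomposition in Appendix B give

$$
|\tau_i(s)|\le6\kappa^2\max_j\Big\|\frac{w_j}{v_j^3}\Big\|_\infty+3\kappa^3\max_j\Big\|\frac{a_jw_j}{v_j^5}\Big\|_\infty+O(e^{-\lambda s})
$$

along the solutions in Theorem 4, uniformly in $i$ and $N$. Near $20$ m/s, the first term is about $3$ ms per $\mathrm{m/s^2}$ of disturbance.

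*Remark 4.* Lemma 1 also answers the question on bounded disturbances raised in [9]. There, double integrators apply a controller $K(z)$ to the spacing error with time headway $h>0$. Put $R=1/(z^2+(1+hz)K)$ and $T=KR$. By [9, eq. (3)], the error of vehicle $i$ receives its own disturbance through $-(1+hz)R$, that of the leader through $T^{i-1}R$, and the others through $T^kz^2R^2$ for $0\le k\le i-2$.

For a stabilizing PD controller, $T(0)=1$ and $z^2R^2$ has only a double zero at the origin, so the worst-case error is unbounded in $N$. For the PID controller $K=(1+z)^2/z$ with $h=3$, the function $R=z/(4z^3+7z^2+5z+1)$ is stable and $1/T=1+3z+z^3/(1+z)^2$. At $z=\jmath\omega$, the last term has real part at least $-\omega^2/2$ and modulus at most $|\omega|$. Hence $|T(\jmath\omega)|^{-2}\ge1+3\omega^2$. By Lemma 1, the gains of $T^kz^2R^2$ and $T^kR$ are of order $k^{-2}$ and $k^{-1/2}$, so the errors are bounded uniformly in $N$.

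## VI. Conclusions

For uniformly feedback linearizable vehicles with exact measurements, the delay-based spacing policy admits local disturbance string stability, in the sense of Definition 1, without leader information or communication. Three integrators make the influence of distant disturbances summable. A preview longer than the group delay makes initial errors decay uniformly along the road.

The design has practical limits. A common bias in the measurements of $\hat\Delta_i$ produces schedule errors that grow linearly with $i$. Condition (19) also requires a faster control loop as the preview shrinks. Measurement errors and actuator limits have not been treated here.

## Appendix

### A. Proof of Lemma 1

It suffices to treat each nonzero entry of $G$ separately, so let $G$ be scalar. The Fourier transform of $\phi_k$ is $T(\jmath\omega)^kG(\jmath\omega)$. Two classical inequalities are used. The Carlson–Beurling inequality [17] states that

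$$
\|f\|_1\lesssim\|\hat f\|_2^{1/2}\|\hat f'\|_2^{1/2}, \tag{23}
$$

where $\hat f$ is the Fourier transform of $f$. Van der Corput's lemma [20, Ch. VIII, §1.2] states that, if $\Psi$ is real and smooth with $|\Psi''|\ge\Lambda>0$ on a bounded interval $J$, then

$$
\Big|\int_Je^{\jmath\Psi}A\,d\theta\Big|\lesssim\Lambda^{-1/2}\big(\|A\|_\infty+\|A'\|_1\big) \tag{24}
$$

for every smooth $A$, with an absolute constant.

*Upper bound.* Use a smooth partition of unity to split the Fourier transform into pieces supported near the points of $\Omega$ and a remainder. On the support of the remainder, $|T|$ is bounded by a constant less than one. Since $T'$ is bounded and $G,G'$ are square integrable on the imaginary axis, (23) shows that the remainder contributes a geometrically decaying term. This settles the case $\Omega=\emptyset$.

Fix $\omega\in\Omega$ and drop it from the subscripts in (9) and (10). Write $G_*(\theta)=G(\jmath(\omega+\theta))$ and $\varepsilon=k^{-1/a}$. On a sufficiently small neighborhood of zero,

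$$
-\operatorname{Re}\psi\asymp|\theta|^a,\qquad |\operatorname{Re}\psi'|\lesssim|\theta|^{a-1},\qquad |\psi'|\lesssim|\theta|^{b-1},\qquad |G_*|\asymp|\theta|^m .
$$

Translation and modulation preserve the $\mathcal L_1$ norm. The piece near $\omega$ can therefore be replaced by $\hat f=\varphi G_*e^{k\psi}$, where $\varphi$ is a fixed cutoff supported in this neighborhood. Rescaling $\theta$ by $\varepsilon$ and using $k\varepsilon^b\ge1$ gives

$$
\|\hat f\|_2\lesssim\varepsilon^{m+1/2},\qquad
\|\hat f'\|_2\lesssim\varepsilon^{m-1/2}+k\varepsilon^{m+b-1/2}\lesssim\varepsilon^{m-1/2}k\varepsilon^b .
$$

By (23), $\|f\|_1\lesssim\varepsilon^m(k\varepsilon^b)^{1/2}=k^{-\alpha_\omega}$.

*Lower bound.* No $\phi_k$ vanishes identically, so it suffices to consider large $k$. If $b=a$, evaluating the Fourier transform at $\omega+\varepsilon$ gives $\|\phi_k\|_1\gtrsim\varepsilon^m=k^{-\alpha_\omega}$.

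If $b<a$, then $\operatorname{Im}\psi$ vanishes to order exactly $b$, and $|\operatorname{Im}\psi''|\gtrsim\varepsilon^{b-2}$ on $[\varepsilon,2\varepsilon]$. Fix a nonzero smooth function $\varphi_1$ supported in $(1,2)$ and define

$$
\hat f_1(\theta)=\varphi_1(\theta/\varepsilon)\,G_*(\theta)\,e^{k\psi(\theta)} .
$$

The inverse transform of $\varphi_1(\cdot/\varepsilon)$ has an $\mathcal L_1$ norm that does not depend on $\varepsilon$, so $\|f_1\|_1\lesssim\|\phi_k\|_1$. Plancherel's theorem gives $\|f_1\|_2^2\gtrsim\varepsilon^{2m+1}$.

The amplitude $A=\varphi_1(\cdot/\varepsilon)G_*e^{k\operatorname{Re}\psi}$ satisfies $\|A\|_\infty+\|A'\|_1\lesssim\varepsilon^m$. Applying (24) with $\Psi(\theta)=s\theta+k\operatorname{Im}\psi(\theta)$ yields $\|f_1\|_\infty\lesssim\varepsilon^m(k\varepsilon^{b-2})^{-1/2}$. Consequently,

$$
\|\phi_k\|_1\gtrsim\frac{\|f_1\|_2^2}{\|f_1\|_\infty}\gtrsim\varepsilon^m(k\varepsilon^b)^{1/2}=k^{-\alpha_\omega}.
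$$

Taking the largest of these bounds over $\Omega$ completes the proof. ∎

### B. Proof of Theorem 2

*Sufficiency.* Assume conditions 1–3. At $z=\jmath\omega$ with $\omega\in\Omega$, the derivative of $\log|e^{\ell z}T(z)|$ with respect to $\operatorname{Re}z$ is $\ell-D_\omega>0$. It therefore exceeds some $c>0$ on complex neighborhoods of these points. For $\omega$ in a fixed neighborhood of $\Omega$ and all small $\lambda>0$, this gives

$$
e^{-\lambda\ell}|T(-\lambda+\jmath\omega)|\le e^{-c\lambda}|T(\jmath\omega)|\le e^{-c\lambda}.
$$

At the remaining frequencies $|T(\jmath\omega)|$ is bounded away from one, and $T'$ is bounded on a strip around the imaginary axis. Thus (11) holds for all small $\lambda>0$.

Fix any $\lambda>0$ satisfying (11), and first let all $d_i=0$. Put $Y_i=\|e^{\lambda\cdot}y_i\|_2$, with the norm taken on $[0,\infty)$. The same weighted norm of $y_{i-1}(\cdot+\ell)$ is at most $e^{-\lambda\ell}Y_{i-1}$. Variation of constants and Plancherel's theorem give

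$$
Y_i\le\bar\gamma Y_{i-1}+M_1|x_i(0)|
$$

for a constant $M_1$, and hence $Y_i\le M_1X/(1-\bar\gamma)$. Moreover,

$$
e^{\lambda s}x_i(s)=e^{(F+\lambda I)s}x_i(0)+\int_0^se^{(F+\lambda I)(s-\sigma)}Be^{\lambda\sigma}y_{i-1}(\sigma+\ell)\,d\sigma .
$$

The Cauchy–Schwarz inequality then yields

$$
|x_i(s)|\lesssim e^{-\lambda s}X. \tag{25}
$$

Now allow disturbances. Condition 2 says that every $\alpha_\omega>1$, so $\sup_N\Gamma_N<\infty$ by Lemma 1. By (7),

$$
\sup_{s\in\mathbb R}|x_i^{\rm p}(s)|\lesssim\max_{j\le i}\|d_j\|_\infty. \tag{26}
$$

The differences $x_i-x_i^{\rm p}$ solve the undisturbed string on $[0,\infty)$, with initial values $x_i(0)-x_i^{\rm p}(0)$. Applying (25) to subsystems $0,\dots,i$ and using (26) gives

$$
|x_i(s)|\lesssim e^{-\lambda s}X+\max_{j\le i}\|d_j\|_\infty .
$$

By induction in (6), $x_i(s)$ depends on $d_j$ only through its restriction to $[0,s+(i-j)\ell]$. Setting $d_j$ to zero outside that interval proves (12).

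*Necessity of conditions 1 and 2.* By linearity, (5) implies $\sup_N\Gamma_N<\infty$. Condition 1 follows from the observation after (8), and condition 2 then follows from Lemma 1.

*Necessity of condition 3.* This part uses only condition 1 and the estimate (5) for zero disturbances. By scaling and by taking real and imaginary parts, that estimate has the following consequence. For any bounded sequence of complex initial states, the outputs $y_i$ are uniformly bounded and tend to zero as $s\to\infty$, uniformly in $i$.

Fix $\omega\in\Omega$ and put $\mu=e^{\jmath\omega\ell}T(\jmath\omega)$, so that $|\mu|=1$. The functions

$$
\bar x_i(s)=\mu^ie^{\jmath\omega(s+\ell)}(\jmath\omega I-F)^{-1}B,\qquad \bar y_i(s)=\mu^{i+1}e^{\jmath\omega s}
$$

satisfy the undisturbed equation (6) for $i\ge1$. Let $x_i$ be the undisturbed solution with $y_{-1}=0$ and $x_i(0)=\bar x_i(0)$, and set $r_i=\mu^{-i-1}(\bar y_i-y_i)$. The $r_i$ are uniformly bounded, and $r_i(s)-e^{\jmath\omega s}\to0$ uniformly in $i$. For $i\ge1$ they satisfy

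$$
\mu r_i=\mathcal Tr_{i-1},\qquad (\mathcal Tr)(s):=\int_0^sCe^{F(s-\sigma)}B\,r(\sigma+\ell)\,d\sigma,
$$

which also makes them uniformly Lipschitz.

The averages $\bar r_K=K^{-1}\sum_{i=1}^Kr_i$ obey $\mathcal T\bar r_K-\mu\bar r_K=\mu(r_{K+1}-r_1)/K$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded function $r$ with

$$
\mu r=\mathcal Tr,\qquad r(s)e^{-\jmath\omega s}\to1\quad(s\to\infty). \tag{27}
$$

An energy balance will show that (27) forces $\ell>D_\omega$. Define

$$
H(z)=\big(1-T(z)T(-z)\big)\frac{\det(-zI-F)}{\det(zI-F)} .
$$

This rational function is proper, stable and not identically zero. On the imaginary axis $|H|=1-|T|^2$, so $H(\jmath\omega)=0$ and $|T|^2+|H|^2\le1$. The function $|T|^2+|H|^2$ is bounded and subharmonic in the right half-plane, so the last inequality holds there as well.

Let $u=r(\cdot+\ell)$, let $U$ be its Laplace transform, and let $u_H$ be the bounded signal with transform $HU$. Since $u\ne0$, also $u_H\ne0$. By (27), $\mu r$ has transform $TU$. For $\varepsilon>0$, write $\mathcal E_\varepsilon(f)=\int_0^\infty e^{-2\varepsilon s}|f(s)|^2ds$. Plancherel's theorem on the line $z=\jmath\omega+\varepsilon(1+\jmath\theta)$ gives

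$$
\mathcal E_\varepsilon(u)-\mathcal E_\varepsilon(r)-\mathcal E_\varepsilon(u_H)
=\frac1{2\pi}\int_{\mathbb R}\frac{1-|T(z)|^2-|H(z)|^2}{\varepsilon}\,|\varepsilon U(z)|^2\,d\theta. \tag{28}
$$

The integrand is nonnegative. For fixed $\theta$, one has $|T(z)|^2=1-2D_\omega\varepsilon+O(\varepsilon^2)$ and $|H(z)|^2=O(\varepsilon^2)$. By (27) and dominated convergence, $\varepsilon U(z)\to e^{\jmath\omega\ell}/(1+\jmath\theta)$ as $\varepsilon\to0$. Fatou's lemma shows that the lower limit of (28) is at least

$$
\frac1{2\pi}\int_{\mathbb R}\frac{2D_\omega}{1+\theta^2}\,d\theta=D_\omega .
$$

On the other hand, $u$ is a shift of $r$, and $2\varepsilon\mathcal E_\varepsilon(r)\to1$ by (27). Therefore

$$
\mathcal E_\varepsilon(u)-\mathcal E_\varepsilon(r)\le(e^{2\varepsilon\ell}-1)\,\mathcal E_\varepsilon(r)\to\ell .
$$

Finally, $\mathcal E_\varepsilon(u_H)\ge\mathcal E_1(u_H)>0$ for $\varepsilon\le1$. It follows that $D_\omega\le\ell-\mathcal E_1(u_H)<\ell$. ∎

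### C. Proof of Theorem 4

Without disturbances, the closed loop coincides near the origin with the linear string of Lemma 3. The last part of Appendix B therefore shows that $\ell>D_0=(n+3)\kappa$ is necessary.

Conversely, assume (19). By (18), conditions 1–3 of Theorem 2 hold. For $0<\lambda<1/\kappa$ one has $\sup_\omega|T(-\lambda+\jmath\omega)|=(1-\kappa\lambda)^{-\nu}$, so the chosen $\lambda$ satisfies (11). Let $M_0$ be the constant in (12), and choose $\bar c,\bar c_w>0$ such that

$$
M_0(\bar c+c_\rho\bar c_w)\le c_*:=\min\Big\{\frac{c_e}2,\ \frac13\Big(\Delta t-\frac{\ell}{v_{\min}}\Big)\Big\}. \tag{29}
$$

It is shown by induction on $i$ that $x_i$ exists on $[0,\infty)$ with $|x_i|\le c_*$. Suppose that this holds for all $j<i$, so that $|d_j|\le c_\rho|w_j|$ for these vehicles. The signal $\tau_{i-1}$ is then a given continuous function. On the open set $|e_i|<c_e$, vehicle $i$ obeys the ordinary differential equation

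$$
x_i'=Fx_i+B\tau_{i-1}(s+\ell)+E\rho_i\big(\Phi_i^{-1}(\Phi_{\rm ref}(s)+e_i)\big)w_i(s).
$$

Its right-hand side is locally bounded, measurable in $s$ and locally Lipschitz in $x_i$. Let $[0,s_*)$ be the maximal interval of existence in this set.

Define $d_i=\rho_i(\xi_i)w_i$ on $[0,s_*)$ and $d_i=0$ afterwards. Then $|d_i|\le c_\rho|w_i|$, and on $[0,s_*)$ the state $x_i$ agrees with the solution of the linear string driven by $d_0,\dots,d_i$. By (12) and (29), $|x_i|\le c_*$ on this interval. The solution thus stays in a compact subset of its domain, so $s_*=\infty$. This completes the induction.

Estimate (20) now follows from (12) with $M=M_0\max\{1,c_\rho\}$. The velocities are positive by Assumption 2. Finally, (3), (4) and (29) give

$$
t_i(s)-t_{i-1}(s+\ell)\ge\Delta t-\frac{\ell}{v_{\min}}-2c_*>0,
$$

which is (21). ∎

### D. Proof of Theorem 5

Consider first the linear string of Lemma 3 with $\ell=0$. The bound (26) does not use condition 3, so it remains valid. The solution (7) is now causal and vanishes at $s=0$, whence

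$$
|x_i^{\rm p}(s)|\lesssim\max_{j\le i}\|d_j\|_\infty^{[0,s]} .
$$

By linearity, it remains to estimate undisturbed solutions.

Lemma 3 and the Cayley–Hamilton theorem give

$$
(I+\kappa F)^\nu=0,\qquad CF^rB=0\quad(0\le r\le\nu-2),\qquad \kappa^\nu CF^{\nu-1}B=1 .
$$

Define $\zeta_{\nu i+k}=C(I+\kappa F)^{\nu-k}x_i$ for $1\le k\le\nu$, and put $\zeta_l=0$ for $l\le0$. Then $\zeta_{\nu i+\nu}=\tau_i$, and the identities above give $\kappa\zeta_l'=\zeta_{l-1}-\zeta_l$ for $l\ge1$. Consequently,

$$
\zeta_l(s)=\sum_{r\ge0}\pi_r(s)\,\zeta_{l-r}(0),\qquad \pi_r(s)=e^{-s/\kappa}\frac{(s/\kappa)^r}{r!}. \tag{30}
$$

The Poisson weights $\pi_r$ are nonnegative, sum to one and are unimodal in $r$. With $\pi_{-1}=0$, Stirling's formula therefore gives

$$
\sum_{r\ge0}|\pi_r-\pi_{r-1}|=2\max_r\pi_r\lesssim(1+s)^{-1/2}.
$$

It follows from (30) that $|\zeta_l(s)|\le\max_k|\zeta_k(0)|$ and

$$
|\zeta_l(s)-\zeta_{l-1}(s)|\lesssim\min\Big\{\max_k|\zeta_k(0)-\zeta_{k-1}(0)|,\ \frac{\max_k|\zeta_k(0)|}{\sqrt{1+s}}\Big\}.
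$$

By observability, the map $x_i\mapsto(\zeta_{\nu i+1},\dots,\zeta_{\nu i+\nu})$ is a fixed linear bijection. It sends $x_*$ to $(1,\dots,1)$, because $Cx_*=1$ and $Fx_*=-B$. Hence $(e_i,\eta_i)$ corresponds bijectively to the $\nu-1$ successive differences within this block. Also, $\Delta_i=\zeta_{\nu i+\nu}-\zeta_{\nu i}$. Thus $\tilde x_i$ is related by a fixed linear bijection to the $\nu$ differences $\zeta_l-\zeta_{l-1}$ with $\nu i<l\le\nu i+\nu$. This proves (22) for the linear string, with $d_j$ in place of $w_j$ and some constant $M_2$.

Choose $\bar c,\bar c_w>0$ such that $M_2(\bar c+c_\rho\bar c_w)\le\frac12\min\{c_e,\Delta t\}$, and repeat the induction of Appendix C with the bound on $\tilde x_i$. This bound keeps $|e_i|\le c_e/2$ and $|\Delta_i|\le\Delta t/2$, while the bound on $x_i$ excludes escape to infinity. The nonlinear solution therefore exists for all $s\ge0$, has positive velocities and gaps, and satisfies $|d_i|\le c_\rho|w_i|$. This proves (22). ∎
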